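# THE LEAST BIAS OF kNN ENTROPY AND MUTUAL INFORMATION ESTIMATORS FOR HIGH DIMENSIONAL LOG-CONCAVE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bias formulas for kNN plug-in estimators are used to predict the sample size that high dimensional features require. We ask how many samples the *easiest* feature density requires. For log-concave densities and the Euclidean norm, we determine the least possible bias of the entropy estimator as the dimension $d$ grows. The minimum is attained asymptotically by the density proportional to $e^{-|x|}$. Reducing the bias to a fixed level $\varepsilon$ takes at least $k\,((1+o(1))\,d/8\varepsilon)^{d/4}$ samples for every log-concave density, and the constant 8 is sharp. The same threshold holds for mutual information when the joint density is log-concave and the marginals are isotropic normal scale mixtures of comparable dimensions. For entropy we also prove a finite sample lower bound valid for every norm. The shape assumption cannot be dropped: for the multivariate Laplace law the bias stays bounded with nearly linear sample size.

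***Index Terms***— entropy estimation, mutual information, plug-in estimators, kNN density estimators, log-concave densities, sample size

## 1. INTRODUCTION

High dimensional features are attractive in image registration, and kNN methods are a standard way to estimate their entropy and mutual information (MI). Sricharan, Raich and Hero [1] analyzed a plug-in estimator that builds a kNN density estimate from $M$ samples and averages its logarithm over $N$ others. Their bias formula has leading term $c_{b1}(k/M)^{2/d}$, and they propose using it to set the sample size. The constant $c_{b1}$ depends on the density, which a designer influences by choosing the features. It is therefore natural to ask which density is the most favorable, and what sample size even that density needs.

The estimator is a split sample version of that of Kozachenko and Leonenko [2]. Bias expansions are proved in [3, 4], and rates over smoothness classes in [5, 6]. These results hold $d$ fixed. Lower bounds that grow exponentially in $d$, such as [7], concern the worst member of a class. Other obstructions arise when the true MI is large [8, 9], and say nothing at independence. Growth of the error with $d$ has been observed numerically [10].

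Two results from other fields are closest to ours. When $k=M=1$, the least Euclidean bias is given by the logarithmic Hardy–Littlewood–Sobolev inequality [11]. For a fixed source with independent coordinates and $M$ exponential in $d$, nearest neighbor distances are described by the theory of mismatched random codebooks [12]. We know of no result that bounds the bias from below for every density in a nonparametric class at all sample sizes.

We give such a bound for log-concave densities, and show that it is asymptotically exact for the Euclidean norm. It contradicts the prediction of the fixed dimension formula over a very wide range of $M$. For the normal density, that formula predicts that entropy is underestimated by at most about one nat. In fact, the entropy of every log-concave density is overestimated, by an amount tending to infinity whenever $(M/k)^{4/d}=o(d)$. The proof combines the sharp Young inequality [13, 14], used in entropy form as in [15], with a concentration theorem of Fradelizi, Madiman and Wang [16]. An exact change of variables for kNN balls then yields the sharp constant.

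Section 2 defines the estimators. Section 3 states the properties of the bias, and Section 4 derives the least sample size. Proofs are in Section 5 and conclusions in Section 6. Random quantities are set in bold, logarithms are natural, and $c,C$ denote positive absolute constants.

## 2. kNN PLUG-IN ESTIMATORS

Let $\mathbf X_1,\dots,\mathbf X_{N+M}$ be i.i.d. with density $f$ on $\mathbb R^d$ and entropy $H=-\int f\log f$. Fix a norm and $1\le k\le M$. Let $\mathbf V_k(x)$ be the volume of the smallest closed ball centered at $x$ that contains $k$ of the last $M$ samples. With $\Psi$ the digamma function, set

$$\hat{\mathbf H}=\frac1N\sum_{i=1}^N\log \mathbf V_k(\mathbf X_i)-\Psi(k)+\Psi(M+1).\tag{1}$$

For features $(\mathbf X,\mathbf Y)$ of total dimension $d=d_X+d_Y$, the MI estimate is

$$\hat{\mathbf I}=\hat{\mathbf H}(\mathbf X)+\hat{\mathbf H}(\mathbf Y)-\hat{\mathbf H}(\mathbf X,\mathbf Y).\tag{2}$$

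In [1] the constant in (1) is $\log(M/(k-1))$. This adds to both estimators a known number between $0$ and $1/(2k-2)$, which accounts for the term $c_{b2}/k$ there. We have removed it. The leave-one-out version of (1) on $M+1$ points has the same mean, so our results also apply to it.

The sample size enters through

$$s=\exp\Big\{\frac2d\big(\Psi(k)-\Psi(M+1)\big)\Big\},\qquad e^{-2/d}\Big(\frac kM\Big)^{2/d}\le s\le\Big(\frac kM\Big)^{2/d}.\tag{3}$$

Let $v_d$ be the volume of the Euclidean unit ball. For the Euclidean norm, fixed $d\ge3$ and sufficiently regular $f$, the first order prediction of [1], with the constant normalized as in [4], is

$$\mathrm{Bias}(\hat{\mathbf H})\approx c_1(f)\,s,\qquad c_1(f)=-\frac{1}{2(d+2)v_d^{2/d}}\int f^{-2/d}\Delta f.\tag{4}$$

## 3. PROPERTIES OF THE BIAS

### 3.1. Finite sample lower bounds

For $\kappa\in[0,1]$ put $a=1-\kappa^2$ and $r=1/(\kappa+a)$. Define a function $\omega$ on $[0,1]$ by

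$$S(\kappa)=a\,r^2e^{2-2r},\qquad \omega(S(\kappa))=\tfrac12\log(1+a)+r-1.\tag{5}$$

We check in Section 5.2 that $\omega$ is well defined, continuous and strictly increasing, with

$$\omega(s)\sim s^2/8\quad(s\to0),\qquad \omega(1)=\tfrac12\log 2.$$

**Theorem 3.1.** *The following hold for every $d$, every norm and all $1\le k\le M$.*

*(a) If $f$ is log-concave, then*

$$\mathrm{Bias}(\hat{\mathbf H})\ge d\,\omega(s)-\log d-3.$$

*(b) Let $f$ be any bounded density with finite entropy, and put $L=H+\log\|f\|_\infty$. If $\mathbb E\,e^{\lambda(\log f(\mathbf X)+H)}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\ge0$, then*

$$\mathrm{Bias}(\hat{\mathbf H})\ge\frac{d^2s^2}{16(\sigma^2+ds)}-\log(d+L+1)-2.$$

The norm may be chosen with full knowledge of $f$. As an example, $\kappa=1/2$ gives $\omega(0.717)>0.079$. Thus in dimension 500 the entropy of every log-concave density is overestimated by more than 30 nats whenever $M\le10^{35}$.

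### 3.2. The least bias

In the remaining theorems the norm is Euclidean and $d\to\infty$, with $k$ and $M$ allowed to depend on $d$. Write $f_*(x)=e^{-|x|}/(d!\,v_d)$.

**Theorem 3.2.** *Uniformly in $1\le k\le M/2$,*

$$\inf_{f\text{ log-concave}}\mathrm{Bias}(\hat{\mathbf H})=(1+o(1))\,d\,\omega(s)+o(1),$$

*and the bias at $f_*$ has the same expansion. The lower bound holds uniformly in $1\le k\le M$.*

### 3.3. Mutual information

Let $\mathcal R_d$ be the class of log-concave densities on $\mathbb R^d$ that are scale mixtures of centered isotropic normal densities. It contains the standard normal. It also contains $f_*$, because $w\mapsto e^{-\sqrt w}$ is completely monotone. Marginals of such densities are of the same type.

**Theorem 3.3.** *Suppose that $d_X/d$ and $d_Y/d$ are bounded away from $0$, and that $s\to0$. Over all log-concave joint densities with marginals in $\mathcal R_{d_X}$ and $\mathcal R_{d_Y}$,*

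$$\sup\mathrm{Bias}(\hat{\mathbf I})=-(1+o(1))\frac{ds^2}{8}+o(1).$$

*The bias at the joint density $f_*$ has the same expansion.*

The class includes all nondegenerate jointly normal pairs with standardized, whitened marginals. In particular it includes independent ones.

### 3.4. A density with bounded bias

**Theorem 3.4.** *Let $\mathbf X=\sqrt{\mathbf W}\,\mathbf G$ have the multivariate Laplace law, where $\mathbf G$ is standard normal in $\mathbb R^d$ and $\mathbf W$ is an independent standard exponential variable. If $M/(k\,d\log d)\to\infty$, then*

$$\mathrm{Bias}(\hat{\mathbf H})=-s+o(1).$$

## 4. OPTIMIZATION OF SAMPLE SIZE

### 4.1. The least sample size

Fix $\varepsilon>0$ and any sequence $k=k(d)$. Let $M_\varepsilon(f)$ be the least $M_0$ such that $|\mathrm{Bias}|\le\varepsilon$ for all $M\ge M_0$.

**Corollary 4.1.** *With the Euclidean norm, both for $\hat{\mathbf H}$ over log-concave densities and for $\hat{\mathbf I}$ over the class of Theorem 3.3,*

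$$\inf_fM_\varepsilon(f)=k\left(\frac{(1+o(1))\,d}{8\varepsilon}\right)^{d/4}.\tag{6}$$

*Proof.* Fix $0<\eta<1$ and put $M_\pm=k((1\pm\eta)d/8\varepsilon)^{d/4}$. By (3), $ds^2/8\to\varepsilon/(1-\eta)$ at $M=\lfloor M_-\rfloor$. Theorems 3.2 and 3.3 then give $|\mathrm{Bias}|>\varepsilon$ for all admissible $f$ and large $d$. For $M\ge M_+$ they give $|\mathrm{Bias}|\le\varepsilon/(1+\eta)+o(1)$ at $f_*$, uniformly in $M$. ∎

For entropy, monotonicity of $\omega$ shows more: for large $d$, every $M\le M_-$ fails for every log-concave $f$. With an arbitrary norm, Theorem 3.1(a) still forces $M\ge k(cd/\log d)^{d/4}$ for large $d$.

### 4.2. Discussion

1. **The first order prediction has the opposite sign.** Let $d\ge3$ and let $f$ be smooth and positive, with no boundary term in the integration by parts
$$\int f^{-2/d}\Delta f=\frac{8d}{(d-2)^2}\int\big|\nabla f^{(d-2)/2d}\big|^2.$$
The sharp Sobolev inequality [17] gives
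$$c_1(f)\le-\frac{d^2}{d^2-4}\Big(\frac{(d+1)v_{d+1}}{v_d}\Big)^{2/d}<-1.$$
So (4) always predicts underestimation for such $f$. For the standard normal, direct integration gives $c_1\to-1$. For $\varepsilon<1$, (4) then suggests that $M/k=((1+o(1))/\varepsilon)^{d/2}$ suffices, which is superexponentially smaller than (6).

2. **Tuning does not remove the obstruction.** The bias does not depend on $N$, and the bounds in Theorem 3.1 increase with $k$. The bounds at $k=1$ therefore apply to the root mean square error of $\hat{\mathbf H}$ for every $k$ and $N$.

3. **Small variance forces large bias.** The parameter $\sigma^2$ is a sub-Gaussian version of $\mathrm{Var}[\log f(\mathbf X)]$, the entropy analogue of the variance constant $c_v$ in [1]. Suppose the coordinates are i.i.d. with a fixed bounded density whose logarithm has finite variance. Then $\sigma^2$ and $L$ are $O(d)$, and Theorem 3.1(b) again forces $M/k\ge d^{(1/4-o(1))d}$. For the Laplace law, $\mathrm{Var}[\log f(\mathbf X)]$ is of order $d^2$.

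4. **Scope.** These are limitations of the estimators (1) and (2), and not of all estimators. We make no claim about signed combinations over $k$ as in [4], or about the estimator of [18].

## 5. PROOFS

### 5.1. Balls of fixed mass

Let $\mu$ be the law of $\mathbf X\sim f$. For $0<u<1$, let $\rho(x)$ be the least radius with $\mu(B(x,\rho))=u$, and let $V(x)$ be the volume of that ball. The function $\rho$ is positive and 1-Lipschitz. Put

$$b(x,u)=\log\frac{f(x)V(x)}u,\qquad b(u)=\mathbb E\,b(\mathbf X,u),\qquad s_u=u^{2/d}.$$

By the quantile transform, $\mathbf V_k(x)$ has the law of $V(x)$ evaluated at $u=\mathbf U\sim\mathrm{Beta}(k,M-k+1)$. Since $\mathbb E\log\mathbf U=\Psi(k)-\Psi(M+1)$,

$$\mathrm{Bias}(\hat{\mathbf H})=\mathbb E\,b(\mathbf U),\qquad \mathbb E\log s_{\mathbf U}=\log s.\tag{7}$$

Until Section 5.4, $f$ is bounded with finite entropy. Then $V\ge u/\|f\|_\infty$, so $b(u)\ge-L$.

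Given $\mathbf X$, draw a neighbor $\mathbf X'$ from $\mu$ conditioned on $B(\mathbf X,\rho(\mathbf X))$. The pair has density $f(x)f(x')/u$ on $\{\|x-x'\|\le\rho(x)\}$, so the density $g$ of $\mathbf X'$ satisfies $g\le f/u$. Hence the quantities

$$D=\int g\log\frac gf\ge0,\qquad T=\mathbb E\log f(\mathbf X')+H\le L$$

are finite. The divergence $D$ measures how unevenly points are selected as neighbors, an effect known as hubness [19].

Write $\Phi(\lambda)=\log\mathbb E\,e^{\lambda(\log f(\mathbf X)+H)}$. The variational formula for relative entropy gives

$$\lambda T\le D+\Phi(\lambda),\qquad\lambda\ge0.\tag{8}$$

If $f$ is log-concave, then $p\mapsto\log(p^d\int f^p)$ is concave on $(0,\infty)$ [16]. It vanishes at $p=1$ with slope $d-H$. Therefore

$$\Phi(\lambda)\le d\,(\lambda-\log(1+\lambda))\le\frac{d\lambda^2}2,\qquad L\le d,\qquad T\le\sqrt{2dD}.\tag{9}$$

The second bound uses $L=\lim_{\lambda\to\infty}\Phi(\lambda)/\lambda$, and the third follows by optimizing (8).

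### 5.2. Proof of Theorem 3.1

Let $\alpha,\beta,\gamma>0$ have sum 1, and put

$$Q=\frac12\sum_{t=\alpha,\beta,\gamma}\big[t\log t-(1-t)\log(1-t)\big].$$

The sharp Young inequality [13, 14] states that, for probability densities $F,g,K$ on $\mathbb R^d$,

$$\iint F(x)^{1-\alpha}g(x')^{1-\beta}K(x-x')^{1-\gamma}\,dx\,dx'\le e^{dQ}.\tag{10}$$

**Lemma 5.1.** *If $b=b(u)$ is finite, then*

$$(1-\gamma)\big[b+2+\log(b+L+1)\big]\ge(1-\beta)D-\beta T+d\Big(\frac\gamma2\log s_u-Q\Big).$$

*Proof.* Let $\mathbf J=\lfloor\log(V(\mathbf X)\|f\|_\infty/u)\rfloor$. This is a nonnegative integer with mean at most $b+L$. Comparison with the geometric law bounds its entropy:

$$H_J\le1+\log(b+L+1).$$

Let $F_j$ be the density of $\mathbf X$ given $\mathbf J=j$. Let $K_j$ be the uniform density on the centered ball of volume $ue^{j+1}/\|f\|_\infty$. This volume lies between $V(\mathbf X)$ and $eV(\mathbf X)$ when $\mathbf J=j$, so $K_{\mathbf J}(\mathbf X-\mathbf X')\ge1/(eV(\mathbf X))$.

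Given $\mathbf J=j$, the pair $(\mathbf X,\mathbf X')$ has density $F_j(x)f(x')/u$ on its support. Apply Jensen's inequality and (10) for each $j$, and average:

$$\mathbb E\log\frac{F_{\mathbf J}(\mathbf X)^{1-\alpha}\,g(\mathbf X')^{1-\beta}\,(eV(\mathbf X))^{-(1-\gamma)}}{F_{\mathbf J}(\mathbf X)f(\mathbf X')/u}\le dQ.$$

Now substitute

$$\mathbb E\log F_{\mathbf J}(\mathbf X)=H_J-H,\qquad \mathbb E\log V(\mathbf X)=b+H+\log u,$$

$$\mathbb E\log f(\mathbf X')=T-H,\qquad \mathbb E\log g(\mathbf X')=D+T-H.$$

The terms in $H$ cancel, leaving

$$(1-\beta)D-\beta T+\gamma\log u-dQ\le(1-\gamma)(b+1)+\alpha H_J.$$

The lemma follows since $\alpha\le1-\gamma$. ∎

Apply (8) with $\lambda=\beta/(1-\beta)$ to get

$$(1-\gamma)\big[b+2+\log(b+L+1)\big]\ge d\Big(\frac\gamma2\log s-Q\Big)-(1-\beta)\Phi\Big(\frac\beta{1-\beta}\Big)\tag{11}$$

with $(b,s)=(b(u),s_u)$. The left side is concave in $b$, and the right side is affine in $\log s$. By (7), inequality (11) therefore also holds for $b=\mathrm{Bias}(\hat{\mathbf H})$ and the $s$ of (3). We may assume this bias is finite. It remains to choose the exponents.

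*The function $\omega$.* Differentiating (5) on $0<\kappa<1$ gives

$$\frac{d\log S}{d\kappa}=-\frac{2\kappa}{a}+2\kappa(1-\kappa)(2\kappa-1)r^2<0,$$

$$\frac{d\,\omega(S)}{d\kappa}=-\frac{r^2}{1+a}\big[(1-\kappa)(2-\kappa)+\kappa^3(1-\kappa)^2\big]<0.$$

Also $S(0)=1$ and $S(1)=0$. As $\kappa\to1$ we have $S\sim2(1-\kappa)$ and $\omega(S)\sim(1-\kappa)^2/2$. This proves the properties stated after (5).

*Part (a).* Choose $\kappa$ with $S(\kappa)=s$, and take

$$\alpha=\kappa,\qquad\beta=1-r=r\kappa(1-\kappa),\qquad\gamma=r-\kappa=r(1-\kappa)a.$$

Then $1-\gamma=r\kappa(1+a)$. The terms in $\log\kappa$ and $\log(1-\kappa)$ cancel in $Q$, and

$$2Q=2(\gamma-r)\log r+\gamma\log a-(1-\gamma)\log(1+a).$$

Consequently

$$\frac\gamma2\log s-Q=r\log r+\gamma(1-r)+\frac{1-\gamma}2\log(1+a).$$

By (9), the term subtracted in (11) is at most $d(1-r+r\log r)$. The right side of (11) is thus at least $(1-\gamma)d\,\omega(s)$, and

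$$b+2+\log(b+d+1)\ge d\,\omega(s).$$

If $b>d/2$, the claim is immediate. Otherwise $\log(b+d+1)\le1+\log d$, which proves (a). The same argument gives

$$b(u)\ge d\,\omega(s_u)-\log d-3.\tag{12}$$

*Part (b).* Take $\beta\le1/4$ and $\gamma=s\beta$, so that $\theta=\beta+\gamma\le1/2$. With $\chi(t)=(1-t)\log(1-t)$,

$$2Q=\gamma\log s-\theta\log(1+s)+\chi(\theta)-\chi(\beta)-\chi(\gamma).$$

Since $\chi''\le2$ on $[0,1/2]$, the last three terms total at most $2\beta\gamma$. Also $(1+s)\log(1+s)\ge s$. Hence

$$\frac\gamma2\log s-Q\ge s\beta\Big(\frac12-\beta\Big).\tag{13}$$

The right side of (11) is now at least $ds\beta/2-\beta^2(ds+\sigma^2)$. At $\beta=ds/(4(ds+\sigma^2))$ this equals $d^2s^2/(16(\sigma^2+ds))$. Part (b) follows if $b\le d$, and is immediate otherwise. ∎

### 5.3. Removing the logarithmic loss

The threshold (6) lies where $ds^2$ is bounded, so the term $\log d$ in (12) has to be removed. From here on the norm is Euclidean.

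**Lemma 5.2.** *Let $d\ge2$ and $b(u)<\infty$. Then*

$$b(u)\ge D-\delta-\sqrt\delta,\qquad\text{where }\ \delta=\frac{2(b(u)+T)+\log(d+1)}{d-1}.$$

*Proof.* Fix $x'$ and consider the map $x\mapsto z=(x'-x)/\rho(x)$ on $\{|x-x'|<\rho(x)\}$. It is locally Lipschitz and takes values in the open unit ball. It is injective: if $x_1+\rho(x_1)z=x_2+\rho(x_2)z$, then $|x_1-x_2|\le|z|\,|x_1-x_2|$. Its Jacobian has absolute value $\rho^{-d}(1+z\cdot\nabla\rho)$ almost everywhere. The area formula gives

$$\int_{|x-x'|<\rho(x)}\frac{1+z\cdot\nabla\rho(x)}{V(x)}\,dx\le1.$$

Multiplying the integrand by $g(x')$ produces a subprobability density in $(x,x')$. The relative entropy of the law of $(\mathbf X,\mathbf X')$ with respect to it is nonnegative. With $\mathbf Z=(\mathbf X'-\mathbf X)/\rho(\mathbf X)$, this reads

$$b(u)\ge D+\mathbb E\log\big(1+\mathbf Z\cdot\nabla\rho(\mathbf X)\big).\tag{14}$$

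Let $\boldsymbol\xi$ be the component of $\mathbf Z$ in the direction of $\nabla\rho(\mathbf X)$, or in a fixed direction if the gradient vanishes. Given $\mathbf X$, the law of $\mathbf Z$ has density $f(\mathbf X')V(\mathbf X)/u$ relative to the uniform law on the unit ball. Its mean relative entropy is therefore $b(u)+T$.

Under the uniform law, a component $\xi$ has density $(v_{d-1}/v_d)(1-\xi^2)^{(d-1)/2}$. So $(1-\xi^2)^{-(d-1)/2}$ has mean $2v_{d-1}/v_d\le\sqrt{d+1}$. The variational formula yields

$$\mathbb E\,\boldsymbol\xi^2\le-\mathbb E\log(1-\boldsymbol\xi^2)\le\delta.$$

Since $|\nabla\rho|\le1$, the logarithm in (14) is at least $\log(1-|\boldsymbol\xi|)\ge\log(1-\boldsymbol\xi^2)-|\boldsymbol\xi|$. Taking expectations proves the lemma. ∎

**Lemma 5.3.** *As $d\to\infty$, uniformly over $u$ and log-concave $f$,*

$$b(u)\ge(1-o(1))\,d\,\omega(s_u)-o(1).$$

*Proof.* It suffices to treat sequences along which $s_u$ converges. A positive limit is covered by (12). Suppose then that $s_u\to0$. We may assume $b(u)\le ds_u^2$, since otherwise there is nothing to prove.

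Because $T\le d$, Lemma 5.2 first gives $D\le b(u)+O(1)$, so $D=o(d)$. By (9), $T\le o(d)$. Hence $\delta\to0$, and a second use of Lemma 5.2 gives

$$b(u)\ge D-o(1).\tag{15}$$

This settles the case $ds_u^2\to0$. Passing to a subsequence, suppose that $ds_u^2$ is bounded away from $0$. Then $\log d=o(ds_u)$, so the left side of Lemma 5.1 is at most $o(ds_u)$.

Fix $\beta\le1/4$ and take $\gamma=s_u\beta$. Lemma 5.1, (13) and $D\ge0$ give

$$T\ge\big(\tfrac12-\beta-o(1)\big)ds_u.$$

As $\beta$ is arbitrary, (9) gives $D\ge T^2/(2d)\ge(1-o(1))\,ds_u^2/8$. Substitute this into (15). ∎

### 5.4. Upper bounds for radial densities

Let $f$ be positive and radially decreasing. Write

$$R=|x|,\qquad q=v_dR^df(x),\qquad\tau(x)=\rho(x)/R,$$

and let $R_u$ be the radius of the centered ball of mass $u$. The variable $\log|\mathbf X|$ has density $d\cdot q$, and

$$b(x,u)=\frac d2\log\frac{\tau(x)^2}{s_u}+\log q.\tag{16}$$

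For $\tau\le1$, the ball $B(x,\tau R)$ contains a ball of half its radius on which $f\ge f(x)$. If $\tau(x)\le1$, this gives $b(x,u)\le d\log2$. If $\tau(x)>1$, it gives $u\ge2^{-d}q$, and hence $b(x,u)\le d\log(2\tau(x))$. Since $\rho(x)\le R+R_u$, in both cases

$$b(x,u)\le d\log(2+2R_u/R).\tag{17}$$

Markov's inequality gives $R_u\le\mathbb E|\mathbf X|/(1-u)$. So whenever $\mathbb E|\mathbf X|\;\mathbb E|\mathbf X|^{-1}\le C$,

$$\mathbb E\,b(\mathbf X,u)_+\le Cd\Big(1+\log\frac1{1-u}\Big).\tag{18}$$

Let $\Lambda(\lambda)$ be the average of $e^{\lambda z_1}$ over the unit ball. With $\nu=d/2$, its logarithmic derivative is the Bessel ratio $I_{\nu+1}(\lambda)/I_\nu(\lambda)$. For $\lambda>0$ this ratio satisfies [20]

$$\frac{\lambda}{\nu+1+\sqrt{\lambda^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(\lambda)}{I_\nu(\lambda)}\le\frac\lambda{2(\nu+1)}.$$

The left member is the maximizer in $m$ of $\lambda m+(\nu+1)\log(1-m^2)$, and hence the derivative in $\lambda$ of the maximum. Integrating, for all $0\le m<1$ and $\lambda\ge0$,

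$$\lambda m+\Big(\frac d2+1\Big)\log(1-m^2)\le\log\Lambda(\lambda)\le\frac{\lambda^2}{2(d+2)}.\tag{19}$$

**Lemma 5.4.** *Let $d\to\infty$.*

*(i) Inequality (18) holds uniformly over $f\in\mathcal R_d$.*

*(ii) If $s_u\to0$, then $b(u)\le(c_f+o(1))\,ds_u^2+o(1)$ uniformly over $f\in\mathcal R_d$, with $c_f=1/4$. For $f_*$ one may take $c_f=1/8$.*

*(iii) If $f=f_*$, $s_u\to s_0>0$ and $u$ is bounded away from 1, then $b(u)\le d\,\omega(s_0)+o(d)$.*

*Proof.* Write $f=e^{-\varphi(R)}$. The function $\varphi$ is convex and increasing. The function $w\mapsto\varphi(\sqrt w)$ is concave, because Laplace transforms are log-convex. Thus, with $\ell=R\varphi'(R)$, the ratio $\ell/R$ is nondecreasing and $\ell/R^2$ is nonincreasing.

*Concentration of the radius.* Let $\bar R$ solve $\ell=d$, and put $y=\log(R/\bar R)$. Then $\ell$ lies between $de^y$ and $de^{2y}$. Since $\partial_y\log q=d-\ell$,

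$$-\frac d2(e^{2y}-1-2y)\le\log\frac{q(y)}{q(0)}\le-d(e^y-1-y).\tag{20}$$

As $d\cdot q$ integrates to 1, $q(0)$ is of order $d^{-1/2}$. It follows from (20) that $\mathbb E\,e^{\pm y}\le C$, which proves (i). Integrating $\partial_yq=(d-\ell)q$ also gives

$$\mathbb E\,\ell=d,\qquad\mathbb E|\ell-d|=2d\,q(0)\le C\sqrt d.\tag{21}$$

On $\mathcal G=\{|y|\le d^{-1/3}\}$ we have $\ell=(1+o(1))d$ and $\log q=o(d)$. By (17) and (20), the complement of $\mathcal G$ contributes $o(1)$ to the means of $b(\mathbf X,u)_+$ and $|\ell-d|$, provided $u$ is bounded away from 1. It suffices to bound $b(x,u)$ on $\mathcal G$.

*Ball averages.* Let $A(\tau)$ be the average of $f$ over $B(x,\tau R)$, so that this ball has mass $\tau^dq\,A(\tau)/f(x)$. For $z$ in the unit ball, with component $z_1$ in the direction of $-x$,

$$|x+\tau Rz|^2\le R^2(1+\tau^2-2\tau z_1).$$

Bound $\varphi(\sqrt w)$ above by its tangent at $w_0=R^2(1+\tau^2-2\tau m)$. This gives $f(x+\tau Rz)\ge e^{-\varphi(\sqrt{w_0})+\lambda(z_1-m)}$ for some $\lambda\ge0$ not depending on $z$. By (19),

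$$\log\frac{f(x)}{A(\tau)}\le\varphi\big(R\sqrt{1+\tau^2-2\tau m}\big)-\varphi(R)-\Big(\frac d2+1\Big)\log(1-m^2).\tag{22}$$

*Part (ii).* Take $m=\tau$. By concavity, the difference of the $\varphi$ terms is at most $-\ell\tau^2/2$. For $f_*$, where $\ell=R$, it is at most $-\ell\tau^2/2-\ell\tau^4/8$. So on $\mathcal G$, as $\tau\to0$,

$$\log\frac{f(x)}{A(\tau)}\le\frac{(d-\ell)\tau^2}2+2\tau^2+(c_f+o(1))\,d\tau^4.\tag{23}$$

Fix $0<\eta<1$. At $\tau^2=(1+\eta)s_u$, the logarithm of the mass is at least $\log u+\frac d2\log(1+\eta)-o(d)$. Hence $\tau(x)^2\le(1+\eta)s_u$ for large $d$. We claim that on $\mathcal G$

$$b(x,u)\le\frac{(d-\ell)s_u}2+\frac{\eta|d-\ell|s_u}2+4s_u+(c_f+o(1))(1+\eta)^2ds_u^2.$$

If $\tau(x)^2\ge(1-\eta)s_u$, this follows from (23) at $\tau=\tau(x)$. Otherwise (16) gives $b(x,u)\le-\eta d/2+o(d)$, which is stronger. Take expectations using (21) and $\sqrt d\,s_u\le1+ds_u^2$, and let $\eta\to0$.

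*Part (iii).* Suppose $s_0<1$, and choose $\kappa$ with $S(\kappa)>s_0$. In (22) take $\tau^2=r^2a(1+a)$ and $m^2=a/(1+a)$. Then

$$1+\tau^2-2\tau m=r^2,\qquad\tau^2(1-m^2)=r^2a,\qquad\tau^2=S(\kappa)e^{2\omega(S(\kappa))}.$$

On $\mathcal G$ we have $R=(1+o(1))d$. The logarithm of the mass of $B(x,\tau R)$ is therefore at least $\frac d2\log S(\kappa)-o(d)$, which exceeds $\log u$. So $\tau(x)\le\tau$. Use (16) and let $S(\kappa)\downarrow s_0$.

Suppose $s_0=1$. Uniformly for $x\in\mathcal G$, $|x-\mathbf X|^2/R^2\to2$ in probability. Since $u$ is bounded away from 1, $\tau(x)^2\le2+o(1)$, and (16) finishes the proof. ∎

### 5.5. Proofs of Theorems 3.2 and 3.3

We average over $\mathbf U$. Since $\mathrm{Var}(\log\mathbf U)\le\pi^2/6$, the ratio $s_{\mathbf U}/s$ tends to 1 in probability. For $d\ge8$ its fourth moment is bounded, by Jensen's inequality and (3). The function $\omega(t)/t^2$ extends to a continuous positive function on $[0,1]$. Hence, uniformly in $k$ and $M$,

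$$\mathbb E\,\omega(s_{\mathbf U})=(1+o(1))\,\omega(s),\qquad\mathbb E\,s_{\mathbf U}^2\le Cs^2.\tag{24}$$

Together with Lemma 5.3, this proves the lower bound in Theorem 3.2.

Now let $k\le M/2$ and $0<\eta\le1/2$. Then $\mathbb E(1-\mathbf U)^{-1}=M/(M-k)\le2$, and Markov's inequality gives $\Pr(\mathbf U>1-\eta)\le2\min(\eta,k/M)$. By (18) and the Cauchy–Schwarz inequality, for $f\in\mathcal R_d$ and $d\ge16$,

$$\mathbb E\big[b(\mathbf U);\,\mathbf U>1-\eta\big]\le Cd\,(\eta k/M)^{1/4}\le C\eta^{1/4}ds^2.\tag{25}$$

For $f_*$, Lemma 5.4 and a subsequence argument give $b(u)\le(1+o(1))\,d\,\omega(s_u)+o(1)$ uniformly in $u\le1-\eta$. Combine this with (24) and (25), and let $\eta\to0$. This proves Theorem 3.2.

For general $f\in\mathcal R_d$, parts (i) and (ii) of Lemma 5.4 give $b(u)\le Cds_u^2+o(1)$ uniformly in $u\le1/2$. With (24), (25) and Theorem 3.2,

$$-o(1)\le\mathrm{Bias}(\hat{\mathbf H})\le Cds^2+o(1).$$

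Apply this to the marginals in (2). Their parameters are $s^{d/d_X}$ and $s^{d/d_Y}$, both $o(s)$. Their biases are therefore $o(ds^2)+o(1)$, and

$$\mathrm{Bias}(\hat{\mathbf I})=-\mathrm{Bias}\big(\hat{\mathbf H}(\mathbf X,\mathbf Y)\big)+o(ds^2)+o(1).$$

Since $f_*$ is admissible, Theorem 3.3 follows from Theorem 3.2. ∎

### 5.6. Proof of Theorem 3.4

We use the radial notation of Section 5.4. The Laplace density has Fourier transform $(1+|\xi|^2/2)^{-1}$, so $\Delta f=2f$ away from the origin. Its spherical means about $x$, for radii below $R$, solve the same radial equation as those of $e^{\sqrt2x_1}$. Therefore

$$A(\tau)=f(x)\,\Lambda(\sqrt2\,\tau R),\qquad\tau\le1.\tag{26}$$

The variable $\log|\mathbf X|=\frac12\log\mathbf W+\log|\mathbf G|$ has bounded variance and a bounded density $p=d\cdot q$. The Cauchy–Schwarz inequality gives $\int\sqrt p\le C$, so

$$\mathbb E\,q^{-1/2}\le C\sqrt d.\tag{27}$$

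Let $\mathcal E$ be the event that $\tau(\mathbf X)>1$ at level $\mathbf U$, that is, the ball contains the origin in its interior. On $\mathcal E$, (26) gives $q<\mathbf U$, and then (16) gives

$$-\log(\mathbf U/q)\le b(\mathbf X,\mathbf U)\le d\log\tau(\mathbf X).$$

By (27), both $\Pr(\mathcal E)$ and $\mathbb E[\log(\mathbf U/q);\mathcal E]$ are at most $C\sqrt{dk/M}$, which tends to 0.

For the upper bound on $\mathcal E$, first let $u\le1/8$. The half of $B(0,R_{2u})$ facing $x$ has mass $u$, so $\tau(x)^2\le1+R_{2u}^2/R^2$. Moreover $R_{2u}^2\le16du$, because $\Pr(\mathbf W\le8u,\ |\mathbf G|^2\le2d)\ge2u$. Apply Jensen's inequality in $|\mathbf G|^{-2}$, whose mean is $1/(d-2)$. For $d\ge3$,

$$d\,\mathbb E\big(\log\tau(\mathbf X)\big)_+\le\frac d2\,\mathbb E\log\Big(1+\frac{48u}{\mathbf W}\Big)\le Cdu\log\frac1u.$$

By concavity, the average over $\mathbf U$ is at most $C(dk/M)\log(M/k)$. This tends to 0 by hypothesis.

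For $u>1/8$ we use (18), which applies because $\mathbb E\,\mathbf W^{-1/2}<\infty$. The contribution is at most $Cd\Pr(\mathbf U>1/8)^{1/2}\le Cdk/M$, since $\mathbb E\,\mathbf U^2\le2k^2/M^2$. Thus $\mathcal E$ contributes $o(1)$ to the bias.

Off $\mathcal E$, (26) and (19) give

$$0\le-b(\mathbf X,\mathbf U)=\log\Lambda\big(\sqrt2\,\tau(\mathbf X)|\mathbf X|\big)\le\frac{|\mathbf X|^2}{d+2},$$

and the last variable is uniformly integrable. By (27) and the boundedness of $p$, $\log q=o_P(d)$. So (16) gives $\tau(\mathbf X)^2=s+o_P(1)$.

Finally, (19) with $m=\lambda/(d+2)$ shows that $\log\Lambda(\lambda)=\lambda^2/(2d)+o(1)$ for $\lambda=O(\sqrt d)$. Hence $b(\mathbf X,\mathbf U)=-s\mathbf W+o_P(1)$. Taking expectations proves the theorem. ∎

## 6. CONCLUSION

We have found the asymptotically least bias of the Euclidean kNN entropy estimator over log-concave densities. We have also found the least bias of the MI estimator at superexponential sample sizes, when the joint density is log-concave and the marginals are isotropic normal scale mixtures of comparable dimensions. In both problems the easiest density needs $k((1+o(1))d/8\varepsilon)^{d/4}$ samples to reach bias $\varepsilon$. Below this threshold the entropy bias is positive, whereas the first order formula predicts a negative value. The Laplace example shows that the obstruction depends on the concentration of $\log f$ as well as on the dimension. The corresponding questions for signed weights, and for MI with general log-concave marginals, are not settled here.
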